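\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{An Elementary Proof of the Saddle Point Theorem for Distributionally Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns Markov decision processes whose parameters are drawn from an unknown distribution, constrained by moments and by confidence sets. Yu and Xu showed that the strategy computed by backward induction is distributionally robust and belongs to a saddle point. We prove their theorem from a telescoping sum, a nearest point, and the fact that every point of a compact convex set lies on a chord. The proof uses no theory of robust MDPs, quotes no minimax theorem, and needs no topology on distributions. It also removes a gap in the original argument, which relies on a weak closedness property that these ambiguity sets can lack.
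\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} Markov decision process (MDP) describes sequential decisions through transition probabilities and rewards \cite{puterman}, and these parameters are seldom known exactly. In a robust MDP an adversary selects them from a given set (e.g., \cite{iyengar,nilim,wkr}). In the distributionally robust MDP of Xu and Mannor \cite{xumannor}, the adversary instead selects their distribution from an ``ambiguity set''. Yu and Xu \cite{yuxu} extended that model to the ambiguity sets of Wiesemann, Kuhn and Sim \cite{wks}, which combine moment constraints with upper and lower bounds on the probabilities of confidence sets. Their main result \cite[Thm.~1]{yuxu} says that every strategy obtained by backward induction is distributionally robust and forms a saddle point with some admissible distribution.

The proof in \cite{yuxu} has three stages. It imports a lemma of \cite{xumannor} to replace the problem by a robust MDP over the mean parameters. It argues through the weak topology that the set of means is compact. It then imports the saddle point theorem for robust MDPs, together with the state-wise form of the saddle point. The same reduction is used in \cite{cyh} for another class of ambiguity sets. More recent accounts of dynamic programming and duality are \cite{lishapiro,wang,shapiroli,grandclement}. The shortest route to a saddle point that we know in this literature combines weak compactness, Sion's minimax theorem and backward induction (see \cite[Prop.~3.1]{shapiroli}, in a control model). It does not apply here as it stands. Contrary to a claim in the proof of \cite[Lemma~2]{yuxu}, the ambiguity sets need not be weakly closed (Example~\ref{ex:nesting}).

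Our contribution is best seen against these arguments. We attach one vector to each state, its expected Bellman residual, and look only at signs. A single identity (Lemma~\ref{lem:sum}) gives both saddle point inequalities for all history-dependent strategies. It replaces the reduction to a robust MDP, the theory of that MDP, and any induction over stages. The adversary's choice comes from a nearest point (Lemma~\ref{lem:near}). Compactness comes from two inclusions between subsets of Euclidean space (Lemma~\ref{lem:chord}).

Several of the ideas are classical. Lemma~\ref{lem:sum} is the verification argument of dynamic programming, in the form of the performance difference identity \cite{kakade}. Solving a dynamic game state by state goes back to Shapley \cite{shapley}. Lemma~\ref{lem:near} is the separation argument behind the minimax theorem \cite{vnm}. Lemma~\ref{lem:chord} views moments as points of a convex hull, as in \cite{kemperman}, and uses an observation from the duality analysis of \cite{wks}: nesting keeps smaller confidence sets off the boundary of a larger one. What we add is the compactness proof built on that observation, and the direct argument that joins the three lemmas.

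Section~\ref{sec:pre} fixes the model and its assumptions. Section~\ref{sec:fin} proves the theorem and gives two examples on the role of the hypotheses. Section~\ref{sec:inf} applies the same proof to the discounted infinite horizon problem, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Bold letters stand for column vectors, and inequalities involving vectors hold in every coordinate. We write $\mathbf{1}_O$ for the indicator function of $O$, $\conv$ for the convex hull, and $\|\cdot\|$ for the Euclidean norm. We use three textbook facts about $\R^d$: a nonempty closed set has a point of least norm; the convex hull of a compact set is compact; and a distribution on a compact convex set has its mean in that set.

The model is that of \cite{yuxu}. There is a finite state set $S$, a finite action set $A_s$ for each $s\in S$, a horizon $T$, and a discount factor $\gamma\in(0,1]$. The probability simplex on $A_s$ is $\Delta(s)$. A history is a sequence $h=(s_1,a_1,\dots,s_t)$, and $s(h)$ is its last state. A strategy $\pi\in\Pi^{HR}$ assigns a randomized action $\pi(h)\in\Delta(s(h))$ to each history. Under transition probabilities $\bp$ and rewards $\br$ it earns
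$$u(\pi,\bp,\br)\triangleq\E_\pi^{\bp}\Big[\sum_{t=1}^{T}\gamma^{t-1}r(s_t,a_t)\Big].$$

Collect the parameters of state $s$ and an auxiliary vector $\tilde{\mathbf{u}}_s$ into $\bz_s=(\bp_s,\br_s,\tilde{\mathbf{u}}_s)\in\R^{d_s}$. The state-wise ambiguity set consists of the distributions of $\bz_s$ in
\begin{equation}\label{eq:amb}
\tilde{\C}_s\triangleq\Big\{\mu_s\ \Big|\ \E_{\mu_s}[M_s\bz_s]=\mathbf{c}_s,\quad
\mu_s(O_s^i)\in[\underline{\alpha}_s^i,\overline{\alpha}_s^i]\ \text{ for } i=1,\dots,n_s\Big\},
\end{equation}
where $M_s$ is a matrix and the sets $O_s^i\subseteq\R^{d_s}$ are the confidence sets. For the model to make sense, it is understood that $\tilde{\C}_s$ is nonempty and that, under each of its members, $\br_s$ is integrable and $\bp_s$ almost surely consists of probability vectors.

Different states have independent parameters:
$$\tilde{\C}_S\triangleq\Big\{\bigotimes_{s\in S}\mu_s\ \Big|\ \mu_s\in\tilde{\C}_s\text{ for all }s\in S\Big\}.$$
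Discarding the auxiliary vectors gives the sets of marginals $\C_s$ and $\C_S$. No payoff depends on the auxiliary vectors, so we may work with $\tilde{\C}_s$ and $\tilde{\C}_S$ in all proofs.

The assumptions below are numbered as in \cite{yuxu}, and each follows from its counterpart there.

\begin{assumption}[Nesting]\label{as:nest}
For $i\neq j$, the sets $O_s^i$ and $O_s^j$ are disjoint, or one lies in the relative interior of the other.
\end{assumption}

\begin{assumption}[Bounded support]\label{as:bdd}
The set $O_s^{n_s}$ is bounded, and $\underline{\alpha}_s^{n_s}=\overline{\alpha}_s^{n_s}=1$.
\end{assumption}

\begin{assumption}\label{as:cvx}
Every $O_s^i$ is nonempty, closed and convex.
\end{assumption}

The versions in \cite{yuxu} ask for more: the interior in place of the relative interior, a strictly feasible distribution, and a conic representation. The last assumption applies when $T<\infty$.

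\begin{assumption}\label{as:stage}
The state set is the disjoint union of stages $S_1=\{s^{ini}\},S_2,\dots,S_T$, the process is in $S_t$ at time $t$, and the rewards on $S_T$ vanish.
\end{assumption}

\section{Finite horizon distributionally robust MDPs}\label{sec:fin}

In this section $T<\infty$. We recall two definitions from \cite{yuxu} and then prove the theorem. The expected performance of $\pi$ under $\mu$, starting from $s^{ini}$, is $w(\pi,\mu)\triangleq\E_\mu[u(\pi,\bp,\br)]$.

\begin{definition}
A strategy is distributionally robust with respect to $\C_S$ if it maximizes $\inf_{\mu\in\C_S}w(\pi,\mu)$ over $\pi\in\Pi^{HR}$.
\end{definition}

\begin{definition}\label{def:srobust}
The S-robust value $\tilde v$ is zero on $S_T$. At earlier stages it is given recursively by
\begin{equation}\label{eq:bellman}
\tilde v(s)=\max_{\pi_s\in\Delta(s)}\ \min_{\mu_s\in\C_s}\ \E_{\mu_s}\Big[\sum_{a\in A_s}\pi_s(a)\Big(r(s,a)+\gamma\sum_{s'}p(s'|s,a)\tilde v(s')\Big)\Big].
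\end{equation}
The maximizers are the S-robust actions of $s$. A strategy is S-robust if it chooses an S-robust action after every nonterminal history.
\end{definition}

\begin{theorem}[Yu and Xu]\label{thm:main}
Let $T<\infty$, let Assumption~\ref{as:stage} hold, and let $\pi^*$ be any S-robust strategy.
\begin{enumerate}
\item The strategy $\pi^*$ is distributionally robust with respect to $\C_S$.
\item Under Assumptions \ref{as:nest}--\ref{as:cvx}, some $\mu^*\in\C_S$ satisfies
$$\sup_{\pi\in\Pi^{HR}}w(\pi,\mu^*)=w(\pi^*,\mu^*)=\inf_{\mu\in\C_S}w(\pi^*,\mu)=\tilde v(s^{ini}).$$
\end{enumerate}
\end{theorem}

In \cite{yuxu}, Assumption~\ref{as:bdd} is imposed on the model and used in the proof, although the statement of the theorem does not repeat it. Example~\ref{ex:bounded} shows that part 2 is false without it.

\begin{IEEEproof}
For a nonterminal state $s$, define the residual $\bg_s\in\R^{A_s}$, an affine function of $\bz_s$, by
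$$g_s(a)\triangleq r(s,a)+\gamma\sum_{s'}p(s'|s,a)\tilde v(s')-\tilde v(s).$$
Let $K_s\triangleq\{\E_{\mu_s}[\bg_s]\mid\mu_s\in\tilde{\C}_s\}$. This set is convex, since mixtures preserve the constraints in \eqref{eq:amb}. Equation \eqref{eq:bellman} now reads
\begin{equation}\label{eq:zero}
\max_{\pi_s\in\Delta(s)}\ \min_{\bx\in K_s}\ \pi_s^\intercal\bx=0,
\end{equation}
with the same maximizers. We first express performance through the residuals.

\begin{lemma}\label{lem:sum}
For $\pi\in\Pi^{HR}$ and $\mu\in\tilde{\C}_S$, there are weights $\rho(h)\geq0$ on the nonterminal histories, of total at most $T$, such that
\begin{equation}\label{eq:identity}
w(\pi,\mu)=\tilde v(s^{ini})+\sum_h\rho(h)\,\pi(h)^\intercal\E_\mu[\bg_{s(h)}].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Both $r$ and $\tilde v$ vanish on $S_T$, so along every trajectory
$$\sum_{t=1}^{T}\gamma^{t-1}r(s_t,a_t)=\tilde v(s^{ini})+\sum_{t<T}\gamma^{t-1}\big[r(s_t,a_t)+\gamma\tilde v(s_{t+1})-\tilde v(s_t)\big].$$
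Fix the parameters, and let $P(h)$ be the probability of $h=(s_1,a_1,\dots,s_t)$ under $\pi$. Given $h$, the $t$th bracket has mean $\pi(h)^\intercal\bg_{s(h)}$. Hence
$$u(\pi,\bp,\br)=\tilde v(s^{ini})+\sum_{t<T}\ \sum_{h:\,s(h)\in S_t}\gamma^{t-1}P(h)\,\pi(h)^\intercal\bg_{s(h)}.$$
The factor $P(h)$ involves only the parameters of $s_1,\dots,s_{t-1}$, so under $\mu$ it is independent of $\bg_{s(h)}$. Integrating gives \eqref{eq:identity} with $\rho(h)=\gamma^{t-1}\E_\mu[P(h)]$. These weights sum to $\sum_{t<T}\gamma^{t-1}\leq T$.
\end{IEEEproof}

Next, the adversary can hold down the residuals of all actions at once.

\begin{lemma}\label{lem:near}
For every $\varepsilon>0$, some $\bx\in K_s$ satisfies $\bx\leq\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Let $\by$ be a point of least norm in the closure $L$ of $K_s+\R_+^{A_s}$. It suffices to show that $\by=0$. We have $\by\geq0$, since raising a negative coordinate to zero would give a shorter vector in $L$. For $\bx\in K_s$, convexity of $L$ implies that $\|\by+\lambda(\bx-\by)\|^2$ is minimized over $\lambda\in[0,1]$ at $\lambda=0$. Thus $\by^\intercal\bx\geq\|\by\|^2$. If $\by\neq0$, the randomized action $\by/\sum_a y(a)$ would make the left side of \eqref{eq:zero} positive.
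\end{IEEEproof}

The third lemma is needed only for part 2.

\begin{lemma}\label{lem:chord}
Under Assumptions \ref{as:nest}--\ref{as:cvx}, the set $\{\E_{\mu_s}[\bz_s]\mid\mu_s\in\tilde{\C}_s\}$ is compact, and hence so is its affine image $K_s$.
\end{lemma}

\begin{IEEEproof}
We drop the subscript $s$. Define $\bb^i\in\{0,1\}^n$ by setting $b^i_j=1$ exactly when $O^i\subseteq O^j$, and put
$$\phi(\bz)\triangleq\big(\bz,\mathbf{1}_{O^1}(\bz),\dots,\mathbf{1}_{O^n}(\bz)\big),\qquad
Y\triangleq\bigcup_{i:\,O^i\subseteq O^n}O^i\times\{\bb^i\}.$$
The set $Y$ is compact. We claim that
\begin{equation}\label{eq:sandwich}
\phi(O^n)\subseteq Y\subseteq\conv\phi(O^n).
\end{equation}
By nesting, the confidence sets containing a point $\bz\in O^n$ form a chain. If $O^i$ is the smallest of them, then $\phi(\bz)=(\bz,\bb^i)$. This is the first inclusion. For the second, a point $\bz\in O^i\subseteq O^n$ lies on a chord whose ends $\bz',\bz''$ are on the relative boundary of $O^i$ (if $O^i$ is a single point, take $\bz'=\bz''=\bz$). By nesting, no smaller confidence set contains either end. So $(\bz,\bb^i)$ lies on the segment between $\phi(\bz')=(\bz',\bb^i)$ and $\phi(\bz'')=(\bz'',\bb^i)$.

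By \eqref{eq:sandwich}, the set $X\triangleq\conv\phi(O^n)$ equals $\conv Y$ and is compact. Every distribution $\mu$ on $O^n$ therefore has $\E_\mu[\phi]\in X$. Conversely, every point of $X$ is $\E_\mu[\phi]$ for a finitely supported $\mu$ on $O^n$. The constraints \eqref{eq:amb} are linear equations and non-strict linear inequalities in $\E_\mu[\phi]$, so they cut out a compact subset of $X$. Its projection onto the $\bz$ coordinates is the set in the statement.
\end{IEEEproof}

The theorem now follows from the signs in \eqref{eq:identity}. By \eqref{eq:zero}, we have $\pi^*(h)^\intercal\bx\geq0$ for all $\bx\in K_{s(h)}$. By Lemma~\ref{lem:near} and a product over the states, for each $\varepsilon>0$ there is $\mu^\varepsilon\in\tilde{\C}_S$ with $\E_{\mu^\varepsilon}[\bg_s]\leq\varepsilon$ at every nonterminal $s$. Consequently
\begin{equation}\label{eq:final}
w(\pi,\mu^\varepsilon)-T\varepsilon\ \leq\ \tilde v(s^{ini})\ \leq\ w(\pi^*,\mu)
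\qquad\text{for all }\pi\in\Pi^{HR},\ \mu\in\tilde{\C}_S.
\end{equation}
As $\varepsilon$ is arbitrary, $\inf_\mu w(\pi,\mu)\leq\tilde v(s^{ini})\leq\inf_\mu w(\pi^*,\mu)$, which is part 1. Under Assumptions \ref{as:nest}--\ref{as:cvx} each $K_s$ is compact, so Lemma~\ref{lem:near} and \eqref{eq:final} also hold with $\varepsilon=0$. Put $\mu^*=\mu^0$. Both inequalities in \eqref{eq:final} are then equalities at $(\pi,\mu)=(\pi^*,\mu^*)$, which is part 2.
\end{IEEEproof}

Two examples explain the hypotheses of part 2. In both, $T=2$, there is a single terminal state, only the rewards at $s^{ini}$ are uncertain, and there is no moment constraint.

\begin{example}[Nesting]\label{ex:nesting}
Take one action with reward $r$. Let $O^1=[-1,1]$ and $O^2=[-2,2]$, and require $\mu(O^1)\in[0,\frac12]$ and $\mu(O^2)=1$. All the assumptions hold. For integers $k\geq1$ the point masses at $1+1/k$ are admissible, but their weak limit is not. So the ambiguity set is not weakly closed.

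Now replace $O^1$ by $[-2,0]$, which touches the boundary of $O^2$. At least half of the mass must lie in $(0,2]$, so $\E_\mu[r]>-1$. Equal masses at $-2$ and $1/k$ approach this bound. Hence there is no worst distribution and no saddle point. Any proof of Lemma~\ref{lem:chord} must therefore use the nesting condition, which the compactness argument in \cite{yuxu} does not.
\end{example}

\begin{example}[Bounded support]\label{ex:bounded}
Take two actions with rewards $\br=(y+x,\,y-x)$, and auxiliary variables $(\xi,\eta)$. Let the only confidence set, of probability one, be given by
$$\xi^2\leq y\leq1,\qquad -1\leq x\leq\xi,\qquad \eta\geq0,\qquad \eta(2\xi-x)\geq1.$$
It is defined by linear and second-order cone constraints, and only $\eta$ is unbounded. For $\theta\in[-1,1]$, the randomized action $\frac12(1+\theta,1-\theta)$ earns $y+\theta x$. If $\theta\geq0$, the minimum is $-\theta$, attained at $(x,y,\xi,\eta)=(-1,0,0,1)$. If $\theta<0$, then
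$$y+\theta x\geq\xi^2+\theta\xi\geq-\theta^2/4,$$
with equality at $x=\xi=-\theta/2$, $y=\xi^2$, $\eta=1/\xi$. So all extrema in \eqref{eq:bellman} are attained, and $\tilde v(s^{ini})=0$.

A saddle point would require $\max_a\E_{\mu^*}[r(s^{ini},a)]=\E_{\mu^*}[y]+|\E_{\mu^*}[x]|=0$. But $\E_{\mu^*}[y]=0$ forces $\xi=0$ and then $x<0$ almost surely. Thus Assumptions \ref{as:nest}, \ref{as:cvx} and \ref{as:stage} alone do not give part 2.
\end{example}

\begin{remark}[Attainment]
The set of means in Lemma~\ref{lem:chord} does not depend on $\tilde v$. Its compactness shows that, under Assumptions \ref{as:nest}--\ref{as:cvx}, the extrema in \eqref{eq:bellman} are attained and S-robust strategies exist. The proof of that lemma also shows that $\mu^*$ can be taken finitely supported.
\end{remark}

\section{Infinite horizon distributionally robust MDPs}\label{sec:inf}

The same argument gives \cite[Thms.~3 and 4]{yuxu}. Let $T=\infty$ and $\gamma<1$, and fix an initial state $s^{ini}$. Each state $s$ and time $t$ has its own parameters, drawn independently from some $\mu_{s,t}\in\C_s$. The non-stationary model allows all such choices, and the stationary model requires that $\mu_{s,t}$ not depend on $t$. The right side of \eqref{eq:bellman} is a $\gamma$-contraction of $\tilde v$ in the maximum norm. The S-robust value is now its fixed point, and S-robust strategies are defined as before.

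\begin{theorem}
Under Assumptions \ref{as:nest}--\ref{as:cvx}, in either model, every S-robust strategy $\pi^*$ is distributionally robust and belongs to a saddle point.
\end{theorem}

\begin{IEEEproof}
Equation \eqref{eq:zero} still holds, so Lemmas \ref{lem:near} and \ref{lem:chord} give $\mu_s^*$ with $\E_{\mu_s^*}[\bg_s]\leq0$. Setting $\mu^*_{s,t}=\mu^*_s$ defines a distribution $\mu^*$ that is admissible in both models. Rewards and values are bounded and $\gamma<1$, so the sums in the proof of Lemma~\ref{lem:sum} may run over all $t\geq1$ and be integrated term by term. Again $P(h)$ involves only parameters of earlier times. Hence \eqref{eq:identity} holds with nonnegative weights, and $w(\pi,\mu^*)\leq\tilde v(s^{ini})\leq w(\pi^*,\mu)$ for every $\pi$ and every admissible $\mu$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We have derived the theorem of Yu and Xu from the signs in one identity. An S-robust strategy makes every term of the sum in \eqref{eq:identity} nonnegative, and one distribution makes every term nonpositive against all strategies. The assumptions on the confidence sets serve only to ensure that this distribution exists. They do so by making the set of moments compact, even when the set of distributions is not.

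\end{document}
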